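# Stochastic Sequential Quadratic Programming for Equality Constrained Finite Sums: Optimal Complexity in Terms of the Reduced Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variance reduced sequential quadratic programming method for minimizing an average of $N$ smooth functions subject to nonlinear equality constraints. Berahas, Shi, Yi and Zhou obtained a complexity of $O(N+N^{2/3}\epsilon^{-2})$ component gradients for this problem, conditional on the behavior of a merit parameter. With no such condition, our method returns a certified $\epsilon$-stationary point using, in expectation,
$$O\Big(N+\frac{\sqrt N\,\ell\,\Delta}{\epsilon^{2}}+\min\Big\{\frac{\sqrt N\,L\,\Delta}{\epsilon^{2}},\ \frac{N^{3/4}\sqrt{KL}\,\Delta}{\epsilon^{3/2}}\Big\}\Big)$$
component gradients. Here $\Delta$ is the initial gap, $L$ is the usual smoothness constant, $K$ bounds the curvature of the constraints, and $\ell\le L$ bounds only the reduced Hessians on the feasible set. The bound is never worse than the optimal unconstrained rate, and it can be better by an unbounded factor. We prove a matching lower bound for all randomized algorithms. We also show that learning one multiplier vector per component replaces $\ell$, up to lower-order terms, by a bound on the reduced Hessians of the component Lagrangians.

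## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$
in which the $f_i:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $m<n$, are smooth and need not be convex. It models the fitting of data under exact physical or geometric restrictions. When $N$ is large, the main cost is the number of component gradients $\nabla f_i(x)$ that are evaluated.

Sequential quadratic programming (SQP) was extended to stochastic objectives in [2], and the complexity of that method was studied in [3]. Variance reduced methods for objectives given by expectations appear in [4, 5].

For finite sums, Berahas, Shi, Yi and Zhou [1] combined SQP with SVRG gradients. Their main result [1, Theorem 4.12 and Corollary 4.13] leads to $O(N+N^{2/3}\epsilon^{-2})$ component gradients for reducing the averaged measure $\|\nabla f+\nabla c\,y\|^2+\|c\|$ to $\epsilon^2$ in expectation. The result is conditional on the merit parameter having settled at a small value. It also assumes that the estimates stay unbiased under this conditioning, and it does not count the earlier iterations. Tiwari and Ansary have since used SPIDER and PAGE gradients in SQP-type methods. They prove almost sure convergence [6] and, assuming bounds on the step sizes and penalty parameters, an $O(\epsilon^{-2})$ iteration bound [7].

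Without constraints, recursive estimators [8, 9, 10] attain $O(N+\sqrt NL\Delta\epsilon^{-2})$. Peng, Tang and Jia [11] showed that this is optimal even when every component is $L$-smooth. On a manifold, Riemannian SPIDER [12, 13] attains the same rate with the Riemannian smoothness constant $L_{\mathcal M}$ in place of $L$. That constant can exceed $L$ by the curvature times the size of the component gradients. An infeasible method of order $N^{2/3}\epsilon^{-2}$ for orthogonality constraints is given in [14].

The local theory of SQP suggests that only second derivatives along the null space of the constraint Jacobian should matter. We determine to what extent this holds for global complexity.

### 1.1 Contributions

- **Algorithmic.** We give a Lagrangian variance reduced SQP method, LVR-SQP. It uses a recursive gradient estimator in which differences of constraint Jacobians can serve as control variates, with weights learned during the run. The inner loop length is either constant or adaptive.

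- **Upper bounds.** We prove the bound in the abstract without conditioning on any event (Theorem 4.9 and Corollary 4.10). The smoothness and regularity hypotheses are no stronger than those of [1]. With learned weights, the coefficient of $\sqrt N\Delta\epsilon^{-2}$ is a reduced Hessian bound for the component Lagrangians. For $C^2$ problems with a compact regular feasible set, it can be taken arbitrarily close to a number $\ell_*\le\min\{L,L_{\mathcal M}\}$. The adaptive variant does not need to know this coefficient (Theorem 4.11).

- **Lower bound.** The bound in the abstract is optimal up to an absolute constant, for all values of its parameters (Theorem 5.1).

**Table 1.** Component gradients, omitting an additive $O(N)$.

| Setting | Method | Complexity |
|---|---|---|
| Unconstrained | SPIDER, PAGE [9, 10] | $\sqrt NL\Delta\epsilon^{-2}$ |
| Manifold | Riemannian SPIDER [12, 13] | $\sqrt NL_{\mathcal M}\Delta\epsilon^{-2}$ |
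| Equality constrained | SVR-SQP [1] | $N^{2/3}\epsilon^{-2}$, conditional, constants omitted |
| Equality constrained | LVR-SQP and our lower bound | $\sqrt N\ell\Delta\epsilon^{-2}+\Delta\min\{\sqrt NL\epsilon^{-2},\,N^{3/4}\sqrt{KL}\,\epsilon^{-3/2}\}$ |

The rate $N^{3/4}\epsilon^{-3/2}$ is also known for unconstrained sums whose component Hessians are Lipschitz and can be evaluated; see [15] and the account of its optimality in [16, Section 2.3]. Our upper bounds neither assume nor use second derivatives.

### 1.2 Organization

Section 2 contains the hypotheses and Section 3 the method. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 lists limitations.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For vectors $a_1,\dots,a_N$ we write $\|a_i\|_{\rm rms}=(\frac1N\sum_i\|a_i\|^2)^{1/2}$. Let
$$J=\nabla c^T,\qquad \mathcal M=\{x:c(x)=0\},\qquad \mathcal L_i(x,y)=f_i(x)+y^Tc(x).$$
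Derivatives of $\mathcal L_i$ are taken in $x$. Where $J$ has full row rank, let $J^+=J^T(JJ^T)^{-1}$ and $P=I-J^+J$, so that $\|P\nabla f\|=\min_y\|\nabla f+J^Ty\|$. The notation $O(\cdot)$ hides only absolute constants from here on.

## 2 Assumptions and Algorithm Preliminaries

**Assumption 2.1.** The functions $f_i$ and $c$ are continuously differentiable, and there are $L,\Gamma>0$ such that, for all $x,x'\in\mathbb R^n$,
$$\|\nabla f_i(x)-\nabla f_i(x')\|_{\rm rms}\le L\|x-x'\|,\qquad \|J(x)-J(x')\|\le\Gamma\|x-x'\|.$$
A set $\mathcal X$ contains the starting point $x_{\rm init}$ and every segment along which the algorithm takes a step. On $\mathcal X$ we have $f\ge f_{\inf}$ and $\|\nabla f\|\le G$, and the $m$ singular values of $J$ are at least $\sigma>0$.

These conditions follow from [1, Assumption 2.1], imposed on the iterates of our method. We define
$$K=\frac\Gamma\sigma,\qquad \phi(x)=f(x)+\frac{2G}{\sigma}\|c(x)\|,\qquad \Delta=\phi(x_{\rm init})-f_{\inf}.$$
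Given $\epsilon\in(0,G]$ and $\eta>0$, a point $x$ is *$(\epsilon,\eta)$-stationary* if $\|P(x)\nabla f(x)\|\le\epsilon$ and $\|c(x)\|\le\eta$. The choice $\eta=\epsilon^2$ corresponds to the measure of [1].

The method has a parameter $Y\ge0$ that bounds the learned multipliers.

**Definition 2.2.** A pair $(\ell,B)$ of nonnegative numbers is *admissible* for $Y$ if there are maps $\lambda_i:\mathbb R^n\to\mathbb R^m$ with two properties.

1. For all $x,x'$ we have $\max_i\|\lambda_i(x)\|\le Y$ and $\|\lambda_i(x)-\lambda_i(x')\|_{\rm rms}\le B\|x-x'\|$.
2. At each $x\in\mathcal M$ where $J(x)$ has full row rank,
$$\limsup_{\mathcal M\ni x'\to x}\frac{\big\|P(x)\big[\nabla\mathcal L_i(x',\lambda_i(x))-\nabla\mathcal L_i(x,\lambda_i(x))\big]\big\|_{\rm rms}}{\|x'-x\|}\le\ell. \tag{2.1}$$

This adds no assumption, because $\lambda_i=0$ shows that $(L,0)$ is always admissible. For $C^2$ data, (2.1) says that
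$$\|P(x)\nabla^2\mathcal L_i(x,\lambda_i(x))v\|_{\rm rms}\le\ell\|v\|\quad\text{whenever } J(x)v=0.$$
For $Y=0$, therefore, $\ell$ bounds the reduced Hessians of the $f_i$ on $\mathcal M$.

**Remark 2.3 (few degrees of freedom).** Let $f_i(x)=\psi_i(a_i^Tx)$ with $\psi_i\in C^2$ and $|\psi_i''|\le1$. Suppose that $\frac1N\sum_i(a_i^Tv)^4\le\kappa_4$ for all unit vectors $v$. Expanding $\|Pa_i\|^2$ in an orthonormal basis of $\ker J$ and applying Cauchy–Schwarz gives
$$\tfrac1N\textstyle\sum_i\|Pa_i\|^2(a_i^Tv)^2\le\kappa_4(n-m).$$
So we may take $\ell=\sqrt{\kappa_4(n-m)}$ with $Y=0$, whatever the constraints are. If also $\|a_i\|^2=n$ and $\psi_i''(0)=1$, as for a rescaled logistic loss, then $\frac1N\sum_i(\nabla^2f_i(0))^2$ has trace $n^2$. This forces $L\ge\sqrt n$.

**Remark 2.4 (best multipliers).** Let the data be $C^2$, and let $\mathcal M$ be compact with $J$ of full row rank on it. Set
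$$\ell_*=\sup_{x\in\mathcal M}\ \inf_{y_1,\dots,y_N}\ \max_{\|v\|\le1}\ \|P(x)\nabla^2\mathcal L_i(x,y_i)P(x)v\|_{\rm rms}.$$
Every $\ell>\ell_*$ belongs to an admissible pair for some finite $Y$. Indeed, multipliers that give a value below $\ell$ at one point do so nearby. The inner maximum is convex in the multipliers, so a finite smooth partition of unity joins these local choices.

Zero multipliers give $\ell_*\le L$. Least-squares multipliers give the Riemannian Hessians [23, Section 7.7], so $\ell_*\le L_{\mathcal M}$. Both inequalities can be strict: the functions $f_i(x)=a_i^Tx+b_i\|x\|^2$ on the unit sphere have $\ell_*=0$.

## 3 Lagrangian Variance Reduced Sequential Quadratic Programming

Set
$$L_Y=L+\Gamma Y,\qquad r=\frac{\epsilon}{32(L_Y+KG)},\qquad \tau=\min\{\eta,\Gamma r^2\}.$$
Since $\epsilon\le G$, we have
$$Kr\le\tfrac1{32},\qquad L_Yr\le\tfrac{\epsilon}{32},\qquad (L+2KG)r\le\tfrac\epsilon{16}. \tag{3.1}$$

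At a point $x$ with gradient estimate $\bar g$ and $P\bar g\ne0$, the step minimizes $\bar g^Td+\frac{\|P\bar g\|}{2r}\|d\|^2$ subject to $c+Jd=0$. The solution is
$$d=-J^+c-r\frac{P\bar g}{\|P\bar g\|}. \tag{3.2}$$

The method stores vectors $y_1,\dots,y_N\in\mathbb R^m$. After computing $d$, it draws a set $I$ containing each index independently with probability $1/S$, where $S$ is the current inner loop length. Write
$$D=J(x+d)-J(x),\qquad \delta_i=\nabla\mathcal L_i(x+d,y_i)-\nabla\mathcal L_i(x,y_i).$$
Only the $\delta_i$ with $i\in I$ are evaluated. The estimate at $x+d$ is
$$\bar g^+=\bar g+\frac SN\sum_{i\in I}\delta_i-D^T\Big(\frac1N\sum_{i=1}^Ny_i\Big). \tag{3.3}$$
The sampled multipliers are then updated by
$$y_i\leftarrow\Pi_Y\big(y_i-\mu DP(x)\delta_i\big)\quad(i\in I),\qquad \mu=\frac1{2\Gamma^2r^2}, \tag{3.4}$$
where $\Pi_Y$ is the projection onto the ball of radius $Y$ about the origin.

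The routine $\mathrm{Restore}(x)$ repeats the damped Newton step
$$x\leftarrow x-\alpha J^+c,\qquad \alpha=\min\{1,\ \sigma^2/(\Gamma\|c\|)\},$$
while $\|c(x)\|>\tau$. It does not evaluate the objective.

Finally, for an admissible pair $(\ell,B)$ define
$$L_\epsilon=\max\Big\{\ell,\ \min\big\{L_Y,(KL_Y\sqrt N\epsilon)^{1/2}\big\},\ (\Gamma^2YB\sqrt N\epsilon)^{1/3}\Big\}, \tag{3.5}$$
$$R_*=2^{-10}\sqrt N\epsilon/L_\epsilon,\qquad S_*=\max\{1,\lfloor R_*/r\rfloor\}.$$

**Algorithm 1 (LVR-SQP).** Set $z_0=\mathrm{Restore}(x_{\rm init})$ and $y_i=0$ for all $i$. Set $S_0=S_*$ under Option I and $S_0=1$ under Option II. For $k=0,1,\dots$:

1. Set $x_{k,0}=z_k$, $\bar g_{k,0}=\nabla f(z_k)$ and $s=0$.
2. While $s<S_k$ and $\|P(x_{k,s})\bar g_{k,s}\|>\epsilon/2$:
   - set $x_{k,s+1}=x_{k,s}+d$, with $d$ from (3.2);
   - obtain $\bar g_{k,s+1}$ from (3.3) with $S=S_k$;
   - apply (3.4) and increase $s$ by one.
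3. Set $s_k=s$ and $\hat z_k=\mathrm{Restore}(x_{k,s_k})$. If $\|P(\hat z_k)\nabla f(\hat z_k)\|\le\epsilon$, return $\hat z_k$.
4. Update the reference point and the inner loop length.
   - **Option I.** Set $z_{k+1}=\hat z_k$ and $S_{k+1}=S_k$.
   - **Option II.** If $\phi(\hat z_k)\le\phi(z_k)-\epsilon rS_k/4$, *accept*: set $z_{k+1}=\hat z_k$ and $S_{k+1}=2S_k$. Otherwise *reject*: set $z_{k+1}=z_k$ and $S_{k+1}=S_k/2$.

Any returned point is $(\epsilon,\eta)$-stationary by construction. Lemma 4.4 shows that an iteration with $S_k=1$ is never rejected, so each $S_k$ is a positive integer.

**Remark 3.1.** For $Y=0$, (3.3) is the SARAH estimator [8], and the normalized step follows SPIDER [9]. Control variates that model curvature were used by Gower, Le Roux and Bach [17]. Update (3.4) is a projected least-mean-squares step, and Lemma 4.7 adapts the potential arguments of [18, 19]. Option II resembles trust-region methods with random models [20].

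## 4 Convergence Analysis

Assumption 2.1 is in force in this section. We fix an admissible pair $(\ell,B)$ and its maps $\lambda_i$; the algorithm never uses these maps.

Let $T$ be the number of outer iterations, and let $\mathbb E_k$ denote expectation given the history at the start of iteration $k$. Write
$$P_{k,s}=P(x_{k,s}),\quad e_{k,s}=\bar g_{k,s}-\nabla f(x_{k,s}),\quad E_k=\max_{0\le s\le s_k}\|P_{k,s}e_{k,s}\|,\quad R_k=rS_k.$$

### 4.1 General results

We start with deterministic facts about the projectors and the two kinds of step.

**Lemma 4.1.** *If $x\in\mathcal X$ and $J(x')$ has full row rank, then $\|P(x)-P(x')\|\le\min\{1,K\|x-x'\|\}$.*

*Proof.* Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|\le1$ [24, Section 2.5]. Moreover, $(I-P(x))P(x')=J(x)^+(J(x)-J(x'))P(x')$. ∎

**Lemma 4.2.** *$\mathrm{Restore}(x)$ moves a distance of at most $2\|c(x)\|/\sigma$ and does not increase $\phi$. It takes at most $2\Gamma\|c(x)\|/\sigma^2+O(\log\log(4+\sigma^2/(\Gamma\tau)))$ steps.*

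*Proof.* After one step the constraint value $c^+$ satisfies
$$\|c^+\|\le(1-\alpha)\|c\|+\frac{\Gamma\alpha^2}{2\sigma^2}\|c\|^2\le(1-\alpha/2)\|c\|.$$
The step therefore has length at most $\alpha\|c\|/\sigma\le\frac2\sigma(\|c\|-\|c^+\|)$. Summing gives the first claim, and $\|\nabla f\|\le G$ gives the second. The quantity $t=\Gamma\|c\|/\sigma^2$ drops by at least $1/2$ when $t>1$. Otherwise its next value is at most $t^2/2$. This gives the step count. ∎

**Lemma 4.3.** *Every inner iterate satisfies $\|c(x_{k,s})\|\le\Gamma r^2$. The step $d$ from $x=x_{k,s}$ satisfies $\|d\|\le\sqrt2r$, $\|c(x+td)\|\le\Gamma r^2$ for $t\in[0,1]$, and*
$$\phi(x+d)\le\phi(x)-r\big(\tfrac38\epsilon-\|P_{k,s}e_{k,s}\|\big).$$

*Proof.* The first claim holds for $s=0$. Suppose it holds at $x$. The two terms of (3.2) are orthogonal and $\|J^+c\|\le Kr^2\le r$, so $\|d\|^2\le2r^2$. Hence
$$\|c(x+td)\|\le(1-t)\Gamma r^2+t^2\Gamma r^2\le\Gamma r^2,$$
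which also completes the induction. Next,
$$\nabla f(x)^Td\le G\|c\|/\sigma-r\|P\bar g\|+r\|Pe\|.$$
It follows that
$$\phi(x+d)-\phi(x)\le-r\|P\bar g\|+r\|Pe\|+(L+2KG)r^2.$$
Now use $\|P\bar g\|>\epsilon/2$ and (3.1). ∎

**Lemma 4.4.** *For each outer iteration $k$:*

*(a) $\phi(\hat z_k)\le\phi(z_k)-rs_k(\frac38\epsilon-E_k)$.*

*(b) If $E_k\le\epsilon/8$ and the algorithm does not return, then $\phi(\hat z_k)\le\phi(z_k)-\epsilon rS_k/4$.*

*(c) If $S_k=1$, then $E_k=0$.*

*Proof.* Part (a) follows from Lemmas 4.2 and 4.3.

For (b) it suffices to show that $s_k=S_k$. If $s_k<S_k$, then $\|P\nabla f\|\le\frac58\epsilon$ at $x_{k,s_k}$. Restoration moves at most $2Kr^2\le r$, and $P\nabla f$ is $(L+KG)$-Lipschitz on $\mathcal X$ by Lemma 4.1. By (3.1), the algorithm then returns, a contradiction.

In (c) every index is sampled, so (3.3) is exact. ∎

Condition (2.1) concerns only feasible points, while the iterates are infeasible. The next lemma transfers it to an SQP step.

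**Lemma 4.5.** *Let $d$ be the step from $x=x_{k,s}$, and let $\ell_r=2\ell+4\Gamma\sqrt{YBr}+8KL_Yr$. Then*
$$\big\|P(x)\big[\nabla\mathcal L_i(x+d,\lambda_i(x))-\nabla\mathcal L_i(x,\lambda_i(x))\big]\big\|_{\rm rms}\le r\ell_r.$$

*Proof.* We first construct a feasible curve near the step. Let $\mathcal W$ be the closed ball of radius $2Kr^2$ about the origin in the range of $J(x)^T$. For $t\in[0,1]$ and $w\in\mathcal W$, put
$$\Phi_t(w)=w-J(x)^+c(x+td+w).$$
Since $\|td+w\|\le2r$,
$$\|J(x)^+(J(x)-J(x+td+w))\|\le2Kr\le\tfrac1{16}.$$
The matrix $J(x)^+J(x)$ acts as the identity on $\mathcal W$, so $\Phi_t$ is $\frac1{16}$-Lipschitz there. Also $\|\Phi_t(0)\|\le Kr^2$ by Lemma 4.3. Thus $\Phi_t$ maps $\mathcal W$ into itself and has a unique fixed point $w(t)$. Because $J(x)^+$ is injective, $\gamma(t)=x+td+w(t)$ is feasible.

Furthermore, $\|\partial_t\Phi_t(w)\|\le Kr^2+\|d\|/16\le r/4$. So $w$ is $\frac4{15}r$-Lipschitz and $\gamma$ is $2r$-Lipschitz. Since $\|\gamma(t)-x\|\le2r$ and $2\Gamma r<\sigma$, the matrix $J(\gamma(t))$ has full row rank.

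Let $q_i(t)=\nabla\mathcal L_i(\gamma(t),\lambda_i(x))$. These functions are Lipschitz, and $\|q_i'(t)\|_{\rm rms}\le2rL_Y$ for almost every $t$. We also have
$$\|\lambda_i(x)-\lambda_i(\gamma(t))\|_{\rm rms}\le\min\{2Y,2Br\}\le2\sqrt{YBr}.$$
Applying (2.1) at $\gamma(t)$ and the Lipschitz continuity of $J$ gives
$$\|P(\gamma(t))q_i'(t)\|_{\rm rms}\le2r\big(\ell+2\Gamma\sqrt{YBr}\big).$$
By Lemma 4.1, replacing $P(\gamma(t))$ with $P(x)$ adds at most $4KL_Yr^2$. Integrate over $[0,1]$. Replacing the endpoints $\gamma(0)$ and $\gamma(1)$ with $x$ and $x+d$ adds at most another $4KL_Yr^2$. ∎

We now bound the tangential part of the estimation error. The normal part may be much larger, but it enters only through the angle by which the null space has turned. Let $\delta_{k,s,i}$ be the vector $\delta_i$ of step $(k,s)$, and set
$$A_k=\frac1{S_kr^2}\sum_{s<s_k}\|P_{k,s}\delta_{k,s,i}\|_{\rm rms}^2,\qquad \beta_k=\min\{1,2KR_k\}.$$

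**Lemma 4.6.** *For each outer iteration $k$,*
$$\mathbb E_k[E_k^2]\le\frac{16R_k^2}{N}\big(\mathbb E_k[A_k]+3\beta_k^2L_Y^2\big).$$

*Proof.* We omit the index $k$ from the iterates and related quantities. We have $e_0=0$ and, by (3.3),
$$e_{s+1}-e_s=\frac1N\sum_i(S\,\mathbf 1_{\{i\in I\}}-1)\,\delta_{s,i}.$$
The vectors $\delta_{s,i}$ are determined before $I$ is drawn. So $(e_s)$, held constant after the inner loop ends, is a martingale. For $M\in\{P_0,\mathrm{Id}\}$, Doob's inequality and the independence of the indicators give
$$\mathbb E_k\max_s\|Me_s\|^2\le\frac{4S}N\,\mathbb E_k\sum_{s<s_k}\|M\delta_{s,i}\|_{\rm rms}^2.$$
Lemma 4.1 gives $\|P_s-P_0\|\le\beta$. Hence
$$\|P_se_s\|^2\le2\|P_0e_s\|^2+2\beta^2\|e_s\|^2,\qquad \|P_0\delta_{s,i}\|^2\le2\|P_s\delta_{s,i}\|^2+2\beta^2\|\delta_{s,i}\|^2.$$
Combining these inequalities,
$$\mathbb E_k[E^2]\le\frac{8S}N\,\mathbb E_k\sum_{s<s_k}\big(2\|P_s\delta_{s,i}\|^2_{\rm rms}+3\beta^2\|\delta_{s,i}\|^2_{\rm rms}\big).$$
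Finally, $\|\delta_{s,i}\|_{\rm rms}^2\le2L_Y^2r^2$, because $\|y_i\|\le Y$. ∎

### 4.2 Multiplier behavior

The stored vectors $y_i$ need not approach $\lambda_i(x)$. We show that, on average, they reduce the variance almost as well.

Let $V_k=\|y_i-\lambda_i(z_k)\|^2_{\rm rms}$, with the $y_i$ taken at the start of iteration $k$. If the algorithm returns in iteration $k$, define $V_{k+1}$ using the final $y_i$ and $z_{k+1}=\hat z_k$.

**Lemma 4.7.** *For each outer iteration $k$,*
$$\mathbb E_k[A_k]\le4\Gamma^2\big(V_k-\mathbb E_k[V_{k+1}]\big)+4\ell_r^2+48\Gamma^2YBR_k.$$

*Proof.* We follow the potential $\|y_i-\lambda_i(x)\|_{\rm rms}^2$ as first the $y_i$ and then the current point $x$ change.

Consider one inner step from $x$. Let $v_i=y_i-\lambda_i(x)$ and $\rho_i=P\delta_i$. Let $\rho_i^*=\rho_i-PD^Tv_i$, which is the vector bounded in Lemma 4.5. The projection $\Pi_Y$ is nonexpansive and fixes $\lambda_i(x)$, and $\mu\|D\|^2\le1$. So, if $i\in I$, the updated value of $\|v_i\|^2$ is at most
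$$\begin{aligned}\|v_i-\mu D\rho_i\|^2&\le\|v_i\|^2-2\mu\rho_i^T(\rho_i-\rho_i^*)+\mu\|\rho_i\|^2\\&\le\|v_i\|^2-\tfrac\mu2\|\rho_i\|^2+2\mu\|\rho_i^*\|^2.\end{aligned}$$
Each index is sampled with probability $1/S_k$. The expected change of the potential due to all updates (3.4) in iteration $k$ is therefore at most
$$-\frac{\mathbb E_k[A_k]}{4\Gamma^2}+\frac{\ell_r^2}{\Gamma^2}.$$

Moving the point from $x$ to $x'$ changes the potential by at most $4YB\|x-x'\|$. The inner steps, the restoration and a possible return to $z_k$ cover a distance of at most $2(\sqrt2R_k+2Kr^2)\le3R_k$. They add at most $12YBR_k$. Rearranging proves the lemma. ∎

The next lemma is used for both options. Define
$$Z_k=\frac{64E_k^2}{\epsilon^2}\,\mathbf 1_{\{S_k\le S_*\}},\qquad \omega=\frac{\Gamma^2Y^2}{L_\epsilon^2},\qquad T_j=\min\{T,j\}.$$

**Lemma 4.8.** *For every $j\ge1$,*
$$\mathbb E\sum_{k<T_j}Z_k\le\frac1{16}\Big(\omega+\mathbb E\sum_{k<T_j}\max\{1,S_k/S_*\}\Big).$$

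*Proof.* If $S_*=1$, the left side vanishes by Lemma 4.4(c). Otherwise $rS_*\le R_*$, so $R_k\le R_*S_k/S_*$. From (3.1) and (3.5),
$$\Gamma^2YBR_*\le2^{-10}L_\epsilon^2,\qquad (32KL_Yr)^2\le\min\{L_Y^2,KL_Y\epsilon\}\le L_\epsilon^2.$$
Hence
$$4\ell_r^2\le48\ell^2+192\Gamma^2YBr+768(KL_Yr)^2\le49L_\epsilon^2+192\Gamma^2YBR_k.$$
Lemma 4.7 then gives
$$\mathbb E_k[A_k]\le4\Gamma^2(V_k-\mathbb E_k[V_{k+1}])+L_\epsilon^2(49+S_k/S_*). \tag{4.1}$$

Suppose that $S_k\le S_*$. We claim that $\beta_kL_Y\le L_\epsilon$. This is clear if $L_\epsilon\ge L_Y$. Otherwise $L_\epsilon^2\ge KL_Y\sqrt N\epsilon$, so $2KR_*L_Y\le L_\epsilon$. Lemma 4.6 now yields
$$\mathbb E_k[Z_k]\le2^{-10}\big(\mathbb E_k[A_k]/L_\epsilon^2+3\big).$$
This inequality is trivial when $S_k>S_*$, so it holds for all $k<T$.

Insert (4.1) and sum over $k<T_j$. The event $\{k<T\}$ is determined at the start of iteration $k$, so the terms in $V_k$ telescope in expectation. Since $V_0\le Y^2$,
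$$\mathbb E\sum_{k<T_j}Z_k\le2^{-10}\Big(4\omega+\mathbb E\sum_{k<T_j}(52+S_k/S_*)\Big),$$
which implies the claim. ∎

We record two further estimates. Let
$$H=\frac{4\Delta}{\epsilon r}=\frac{128(L_Y+KG)\Delta}{\epsilon^2}.$$
Using $rS_*\ge R_*/2$, $\Gamma Y\le L_Y$ and $L_\epsilon^2\ge\min\{L_Y^2,KL_Y\sqrt N\epsilon\}$, we obtain
$$\frac{NH}{S_*}\le2^{13}\frac{\sqrt NL_\epsilon\Delta}{\epsilon^2},\qquad N\omega\le N+\frac{\sqrt N\sigma Y}{\epsilon}. \tag{4.2}$$

### 4.3 Constant inner loop length

**Theorem 4.9.** *Let $(\ell,B)$ be admissible for $Y$. With Option I, Algorithm 1 returns an $(\epsilon,\eta)$-stationary point almost surely. It evaluates no objective values, and its expected number of component gradients is*
$$O\Big(N+\frac{\sqrt NL_\epsilon\Delta}{\epsilon^2}+\frac{\sqrt N\sigma Y}\epsilon\Big). \tag{4.3}$$

*Proof.* We claim that, for every $k<T$,
$$\phi(z_k)-\phi(\hat z_k)\ge\frac{\epsilon rS_*}4\big(1-\mathbf 1_{\{k=T-1\}}-2Z_k\big).$$
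If $Z_k\le1$, this follows from Lemma 4.4(a) and (b). If $Z_k>1$, Lemma 4.4(a) bounds the left side below by $-rS_*E_k\ge-\epsilon rS_*Z_k/8$, while the right side is at most $-\epsilon rS_*Z_k/4$.

Sum over $k<T_j$. The left sides add up to at most $\Delta$, so Lemma 4.8 gives
$$\mathbb E[T_j]\le1+\frac H{S_*}+\frac18\big(\omega+\mathbb E[T_j]\big).$$
Rearranging and letting $j\to\infty$,
$$\mathbb E[T]\le2+\omega+2H/S_*. \tag{4.4}$$
In particular, $T$ is finite almost surely. Each outer iteration uses $N$ gradients in Step 3 and, in conditional expectation, at most $2N$ in Step 2. The expected total is at most $N+3N\,\mathbb E[T]$, and (4.2) completes the proof. ∎

**Corollary 4.10.** *For $Y=0$, the expected number of component gradients is*
$$O\Big(N+\frac{\sqrt N\ell\Delta}{\epsilon^2}+\min\Big\{\frac{\sqrt NL\Delta}{\epsilon^2},\ \frac{N^{3/4}\sqrt{KL}\,\Delta}{\epsilon^{3/2}}\Big\}\Big). \tag{4.5}$$
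*For general $Y$, it is*
$$O\Big(N+\frac{\sqrt N\ell\Delta}{\epsilon^2}+\frac{N^{2/3}(\Gamma^2YB)^{1/3}\Delta}{\epsilon^{5/3}}+\frac{N^{3/4}\sqrt{KL_Y}\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt N\sigma Y}{\epsilon}\Big). \tag{4.6}$$

*Proof.* Substitute (3.5) into (4.3). ∎

The choice $\ell=L$ is always available in (4.5). It gives $O(N+\sqrt NL\Delta\epsilon^{-2})$ under Assumption 2.1 alone. When $\ell\ll L$ and $K\sqrt N\epsilon\ll L$, the $\epsilon$-dependent part of (4.5) is smaller than that of the unconstrained rate by a factor of order $\min\{L/\ell,(L/(K\sqrt N\epsilon))^{1/2}\}$.

### 4.4 Adaptive inner loop length

Option II uses neither $\ell$ nor $B$, so its guarantee holds for all admissible pairs at once.

**Theorem 4.11.** *With Option II, every run of Algorithm 1 returns an $(\epsilon,\eta)$-stationary point after at most $3H+2$ steps of the form (3.2). For every pair $(\ell,B)$ admissible for $Y$, the expected number of component values and gradients is at most (4.3) plus $O(N\log(1+H))$.*

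*Proof.* An accepted iteration decreases $\phi$ by at least $\epsilon rS_k/4$. So the sum of $S_k$ over accepted iterations is at most $H$. For $j<T$, the update rule gives
$$S_j=1+\sum_{k<j\text{ accepted}}S_k-\frac12\sum_{k<j\text{ rejected}}S_k.$$
It follows that $S_j\le1+H$ and $\sum_{k\le j}S_k\le3H+2$. Since $S_k\ge1$, this proves the first claim.

Let $T_{\rm rej}$ be the number of rejected iterations. The number of accepted iterations is $T_{\rm rej}+\log_2S_{T-1}$, so
$$T\le1+\log_2(1+H)+2T_{\rm rej}.$$
By Lemma 4.4(b), a rejected iteration has $S_k>S_*$ or $Z_k>1$. At most $U=(3H+2)/S_*$ iterations have $S_k>S_*$. Hence $T_{\rm rej}\le U+\sum_{k<T}Z_k$, and Lemma 4.8 gives
$$\mathbb E[T]\le1+\log_2(1+H)+2U+\tfrac18\big(\omega+\mathbb E[T]+U\big).$$
Each outer iteration costs $O(N)$ evaluations in conditional expectation. The result follows from $U\le2+3H/S_*$ and (4.2). ∎

Lemma 4.2 bounds the number of restoration steps. If $\eta\ge\Gamma r^2$, none is taken after $z_0$ has been computed.

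## 5 Lower Bound

Fix $N\ge1$, positive numbers $L,\Gamma,\sigma,\Delta,\epsilon$, and $\ell\in[0,L]$. In this section $Y=0$, so
$$L_\epsilon=\max\big\{\ell,\ \min\{L,(KL\sqrt N\epsilon)^{1/2}\}\big\}.$$
Let $\mathcal C$ be the class of $C^\infty$ problems (1.1), in any dimension, with the following properties.

- Each $\nabla f_i$ is bounded and $L$-Lipschitz on $\mathbb R^n$.
- $J$ is bounded and $\Gamma$-Lipschitz on $\mathbb R^n$, with singular values at least $\sigma$.
- $\|P\nabla^2f_iP\|\le\ell$ on $\mathcal M$ for each $i$.
- The origin is feasible, and $f(0)-\inf_{\mathcal M}f\le\Delta$.

An algorithm is given the whole function $c$ and a bound on the gradients. A query $(i,x)$, at any $x\in\mathbb R^n$, returns the value and all derivatives of $f_i$ at $x$.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every randomized algorithm that makes at most*
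$$c_0\big(N+\sqrt NL_\epsilon\Delta\epsilon^{-2}\big)$$
*queries, there is a problem in $\mathcal C$ on which its output is $(\epsilon,\sigma\epsilon/L)$-stationary with probability at most $1/4$.*

This matches (4.5). To apply Theorem 4.9 on $\mathcal C$, start at the origin and take $\mathcal X=\{x:\|c(x)\|\le\Gamma r^2\}$. The estimates in the proofs of Lemmas 4.2 and 4.3 show that all steps stay in $\mathcal X$, and that $\mathcal X$ lies within distance $2Kr^2$ of $\mathcal M$. So we may take $f_{\inf}=\inf_{\mathcal M}f-2KGr^2$. This increases $H$ in (4.4) by at most $1/4$.

The proof uses a chain in the style of Carmon, Duchi, Hinder and Sidford [21]. Hiding each direction across all $N$ components is the idea of Peng, Tang and Jia [11], and a splitting into orthogonal pieces appears in [22]. The new ingredient is Lemma 5.4, which places the chain on a curved feasible set so that every reduced Hessian vanishes.

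### 5.1 A chain of hidden directions

Let $Q\ge1$, and let $\nu$ be a large multiple of $2N$. Draw $\theta_1,\dots,\theta_Q$ independently and uniformly from $\{\pm\nu^{-1/2}\}^\nu$. Split the $\nu$ coordinates into $N$ equal groups. Let $a_{i,t}$ equal $N\theta_t$ on group $i$ and zero elsewhere. Then
$$\frac1N\sum_ia_{i,t}=\theta_t,\qquad \|a_{i,t}\|=\sqrt N.$$

Fix the following smooth functions.

- $\psi:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,\frac1{16}]$, and equals $0$ on $[\frac18,\infty)$.
- $b:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,4]$, and equals $0$ on $[9,\infty)$.
- $h(v)=\varrho(\|v\|)$, where $\varrho(t)=t^2/2$ on $[0,2]$, $\varrho'\ge2$ on $[2,\infty)$, and $\varrho'$ is constant on $[3,\infty)$.

The variables are $u=(u_1,\dots,u_Q)$ with $u_t\in\mathbb R^\nu$. Put $u_0=\theta_0=0$ and $\xi_t=(u_{t-1},u_t)$, and define
$$\varphi_{i,t}(v,v')=-\psi(\|v-\theta_{t-1}\|^2)\,b(\|v'\|^2)\,(3+a_{i,t}^Tv'),$$
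$$F_i(u)=\sum_{t=1}^Q\big[h(u_t)+\varphi_{i,t}(\xi_t)\big],\qquad F=\frac1N\sum_iF_i.$$
The support of $\varphi_{i,t}$ lies in the open ball of radius $4$. Its first two derivatives are $O(\sqrt N)$, and those of $h$ are $O(1)$. Each block $u_t$ occurs in at most two summands, so $\|\nabla^2F_i\|=O(\sqrt N)$.

**Lemma 5.2.** *We have $F(0)-\inf F\le6Q$. If $\|u_Q-\theta_Q\|>\frac14$, then $\|\nabla F(u)\|>\frac14$.*

*Proof.* In $F$, the vector $a_{i,t}$ is replaced by $\theta_t$, and
$$0\le b(\|v'\|^2)(3+\theta_t^Tv')\le6.$$
So $F(0)\le0$ and $F\ge-6Q$.

Let $t$ be the first index with $\|u_t-\theta_t\|>\frac14$. Then $\psi(\|u_{t-1}-\theta_{t-1}\|^2)=1$.

Suppose that $\|u_t\|\le2$. Summand $t$ contributes $u_t-\theta_t$ to $\nabla_{u_t}F$. Summand $t+1$, if present, contributes a nonnegative multiple of the same vector, because $\psi'\le0$. So $\|\nabla_{u_t}F\|>\frac14$.

Suppose that $\|u_t\|>2$. Then summand $t+1$ does not contribute. Since $b'\le0$, the derivative of $F$ along $u_t/\|u_t\|$ is at least $\varrho'(\|u_t\|)-1\ge1$. ∎

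**Lemma 5.3.** *Consider components that depend on $u$ and possibly on further variables. Suppose that the $i$th component is a known function plus $Q$ terms, and that term $t$ is determined by $(\theta_{t-1},a_{i,t})$. For $t\ge2$, suppose that term $t$ vanishes wherever $\|u_{t-1}-\theta_{t-1}\|^2>\frac18$. If $\nu\ge16\log(4NQ^2)$, then any algorithm making fewer than $NQ/2$ queries outputs a point with $\|u_Q-\theta_Q\|>\frac14$ with probability at least $3/4$.*

*Proof.* Count the output as a last query. Divide the queries into at most $Q$ consecutive phases of $\lceil N/2\rceil$ queries each. Run the algorithm against a truncated oracle that, in phase $j$, omits all terms with $t>j$.

Take a query in phase $j$ and an index $t\ge j$. The earlier answers involve fewer than $N/2$ groups of $\theta_t$. Condition on the algorithm's randomness and on all signs involved so far. The query point is then fixed, and at least $\nu/2$ signs of $\theta_t$ are still independent and uniform. Each of these contributes at least $1/\nu$ to $\|u_t-\theta_t\|^2$ with probability at least $1/2$. Hoeffding's inequality gives
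$$\mathbb P\big[\|u_t-\theta_t\|^2\le\tfrac18\big]\le e^{-\nu/16}.$$

There are at most $NQ^2$ such events, so with probability at least $3/4$ none occurs. In that case every omitted term vanishes near the corresponding query point. By induction, the true and truncated runs then coincide, and the output satisfies $\|u_Q-\theta_Q\|^2>\frac18$. ∎

### 5.2 Removing the reduced Hessians

**Lemma 5.4.** *For each $\kappa\in(0,1]$ there are a smooth map $\Theta$, not depending on the $\theta_t$, and smooth functions $\hat f_i(u,w)$ with bounded gradients, such that:*

*(a) $\Theta(0)=0$, $\|D\Theta\|=O(1)$, and $D\Theta$ is $O(\kappa)$-Lipschitz;*

*(b) $\hat f_i(u,\Theta(u))=F_i(u)$, and $\|\nabla^2\hat f_i\|=O(\sqrt N/\kappa)$ everywhere;*

*(c) $P\nabla^2\hat f_iP=0$ on the feasible set of $\hat c(u,w)=w-\Theta(u)$;*

*(d) the $\hat f_i$ have the structure required in Lemma 5.3.*

*Proof.* For $\xi=(v,v')$ let
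$$p(\xi)=(\|v\|^2,\ \|v'\|^2,\ \xi\xi^T),$$
where the matrix entry is regarded as a Euclidean vector with the Frobenius inner product.

We first express the Hessian of $\varphi_{i,t}$ through $p$. Write $\varphi_{i,t}=\Psi(q_1,q_2,q_3)$, where
$$q_1=\|v-\theta_{t-1}\|^2,\quad q_2=\|v'\|^2,\quad q_3=a_{i,t}^Tv'/\sqrt N,\quad \Psi=-\psi(q_1)b(q_2)(3+\sqrt Nq_3).$$
Define
$$\Lambda_{i,t}(\xi)=\Big(\partial_1\Psi,\ \partial_2\Psi,\ \tfrac12\sum_{j,l=1}^3\partial_{jl}\Psi\,\nabla q_j\nabla q_l^T\Big).$$
By the chain rule, for every direction $\zeta$,
$$\zeta^T\nabla^2\varphi_{i,t}(\xi)\zeta=2\langle\Lambda_{i,t}(\xi),p(\zeta)\rangle=\langle\Lambda_{i,t}(\xi),D^2p[\zeta,\zeta]\rangle. \tag{5.1}$$

The support of $\Lambda_{i,t}$ lies in that of $\varphi_{i,t}$. On the ball of radius $4$, the $q_j$ are polynomials of degree at most two with values and derivatives $O(1)$. At the corresponding arguments, the derivatives of $\Psi$ up to order four are $O(\sqrt N)$. The Frobenius norm of an outer product is the product of the norms of its factors. Hence $\Lambda_{i,t}$ and its first two derivatives are $O(\sqrt N)$, independently of $\nu$.

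Next, set
$$\tilde p(\xi)=b(\|\xi\|^2/4)\,p(\xi),\qquad \chi(W)=b(\|W\|^2)\,W.$$
These maps and their first two derivatives are $O(1)$. We have $\tilde p=p$ on the ball of radius $4$, and $\chi$ is the identity near zero. With additional variables $w=(w_t,W_t)_{t=1}^Q$, define
$$\Theta(u)=\kappa\,\big(h(u_t),\tilde p(\xi_t)\big)_{t=1}^Q,$$
$$\hat f_i(u,w)=\sum_{t=1}^Q\Big[\frac{w_t}\kappa+\varphi_{i,t}(\xi_t)+\frac1\kappa\big\langle\Lambda_{i,t}(\xi_t),\ \chi\big(W_t-\kappa\tilde p(\xi_t)\big)\big\rangle\Big].$$
The first two derivatives of each summand are $O(\sqrt N/\kappa)$. Each block of variables occurs for at most two values of $t$. This gives (a), (b) and the boundedness of the gradients. Part (d) follows from the support of $\Lambda_{i,t}$.

For (c), take a feasible point and a tangent direction, and let $\zeta_t$ be the $\xi_t$-part of that direction. The residual $W_t-\kappa\tilde p(\xi_t)$ and its first derivative in this direction both vanish. The second directional derivative of summand $t$ is therefore
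$$\zeta_t^T\nabla^2\varphi_{i,t}\,\zeta_t-\langle\Lambda_{i,t},D^2\tilde p[\zeta_t,\zeta_t]\rangle.$$
This is zero by (5.1), because $\tilde p=p$ near the support of $\varphi_{i,t}$. Polarization gives (c). ∎

### 5.3 Proof of Theorem 5.1

We use three families, each with a constraint of the form $\hat c=w-\Theta(u)$.

- **Family A:** $\Theta=0$ and $\hat f_i=F_i$.
- **Family B:** the problems of Lemma 5.4.
- **Family C:** a single block $u=u_1$, with $\Theta=\kappa h(u)$ and $\hat f_i=w/\kappa-a_{i,1}^Tu$.

In Family C the components are linear, and the objective on the feasible set is $F(u)=h(u)-\theta_1^Tu$. This function has initial gap $\frac12$, and $\|\nabla F(u)\|>\frac14$ whenever $\|u-\theta_1\|>\frac14$. Lemma 5.3 applies to all three families.

Choose an absolute constant $C\ge1$ such that $(1+\|D\Theta\|^2)^{1/2}\le C$ and $D\Theta$ is $C\kappa$-Lipschitz in every family. Take it large enough that $\|\nabla^2\hat f_i\|$ is at most $C\sqrt N$ in Family A and at most $C\sqrt N/\kappa$ in Family B. For $R>0$, set
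$$f_i(x)=8C\epsilon R\,\hat f_i(x/R),\qquad c(x)=\sigma R\,\hat c(x/R).$$
Then $J$ has singular values at least $\sigma$ and is $(\sigma C\kappa/R)$-Lipschitz.

Let $x=R(u,w)$, and suppose that the last block of $u$ is at distance more than $\frac14$ from its hidden vector. We claim that $x$ is not $(\epsilon,\sigma\epsilon/L)$-stationary.

Let $x'=R(u,\Theta(u))$. Testing against the tangent vectors $(v,D\Theta(u)v)$ gives
$$\|P(x')\nabla f(x')\|\ge8\epsilon\|\nabla F(u)\|>2\epsilon.$$
We also have $P(x)=P(x')$ and $\|x-x'\|=\|c(x)\|/\sigma$. In each case below, $\nabla f$ is $L$-Lipschitz. So $\|c(x)\|\le\sigma\epsilon/L$ implies $\|P(x)\nabla f(x)\|>\epsilon$, as claimed.

It remains to choose the parameters. Let
$$\bar Q=\frac{L_\epsilon\Delta}{384C^3\sqrt N\epsilon^2}.$$

*Case 1: $\bar Q\ge1$.* Take $Q=\lfloor\bar Q\rfloor$ and $R=8C^2\sqrt N\epsilon/L_\epsilon$. By Lemma 5.2, the initial gap is at most $48C\epsilon RQ\le\Delta$.

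If $L_\epsilon=\ell$, use Family A. Its Hessians have norm at most $8C^2\sqrt N\epsilon/R=\ell\le L$, and its constraint is linear.

Otherwise, use Family B with $\kappa=L_\epsilon/L\le1$. Its Hessians have norm at most $L_\epsilon/\kappa=L$, and its reduced Hessians vanish. Since $L_\epsilon^2\le KL\sqrt N\epsilon$, the Lipschitz constant of $J$ is at most
$$\frac{\sigma C\kappa}R=\frac{\sigma L_\epsilon^2}{8CL\sqrt N\epsilon}\le\Gamma.$$

Either way the problem lies in $\mathcal C$. Lemma 5.3 applies to every algorithm making fewer than $NQ/2$ queries, and $NQ/2\ge N(1+\bar Q)/6$.

*Case 2: $\bar Q<1$.* Use Family C with $R=\Delta/(4C\epsilon)$ and $\kappa=\min\{1,KR/C\}$. This problem lies in $\mathcal C$. Lemma 5.3 applies to every algorithm making fewer than $N/2$ queries, and $N/2\ge N(1+\bar Q)/6$.

In both cases, an algorithm making fewer than $N(1+\bar Q)/6$ queries succeeds with probability at most $1/4$ over the hidden vectors and its own randomness. Some fixed choice of the hidden vectors therefore has the same property. ∎

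## 6 Final Remarks

The $N^{2/3}\epsilon^{-2}$ guarantee of [1] can be replaced by an unconditional one whose leading term is $\sqrt N\ell\Delta\epsilon^{-2}$. The rest of the Hessian and the curvature of the constraints cost at most an additional term of order $N^{3/4}\sqrt{KL}\,\Delta\epsilon^{-3/2}$. Theorem 5.1 shows that (4.5) is the best possible bound in terms of $N$, $\ell$, $L$, $K$, $\Delta$ and $\epsilon$.

The results have the following limitations.

- They concern LVR-SQP and not the algorithm of [1]. Our method needs valid values of $L$, $\Gamma$, $G$ and $\sigma$. Its constants are not optimized, and we have not tested it numerically.
- The hard problems have large dimension, and their gradient bound $G$ depends on $\epsilon$. Better estimates that use the dimension or $G$ are not excluded.
- The matching lower bound is for $Y=0$. We do not know whether the $\epsilon^{-5/3}$ term in (4.6) is necessary.
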